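# A Proximal ADMM with Norm Independent Convergence Rates for Separable Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive step-size rules allow linearized ADMM to run without the operator norm $\|A\|$, but their error bounds still contain it. We give two blockwise step-size strategies that remove it from the bounds. The first accesses $A$ only through products with $A$ and $A^\top$. With high probability its iterates converge, and its $\mathcal O(1/N)$ bound matches, up to logarithmic factors, that of the best diagonal step-sizes *for the unknown solution*. For scalar blocks, the constant $\|A\|\,\|x^\star-x_0\|$ is thereby replaced by $\max\{\|Az\|:|z|\le|x^\star-x_0|\}$. Thus the method performs as if the support of the solution and the most favourable absolute norm had been supplied in advance. The rate becomes $\mathcal O(1/N^2)$ when the second objective term is smooth. The second strategy is deterministic and gives the corresponding $\mathcal O(1/N)$ bound in the maximum norm. It solves packing and covering linear programs to relative accuracy $\varepsilon$ in parallel depth $\widetilde{\mathcal O}(1/\varepsilon)$ and work $\widetilde{\mathcal O}(\operatorname{nnz}(A)/\varepsilon)$, independently of the width.

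## 1 Introduction

This paper concerns the problem

$$
\min_{x\in\mathbb R^q,\;w\in\mathbb R^p}\ \Phi(x,w):=g(x)+f(w)\quad\text{subject to}\quad Ax+Bw=b, \tag{1.1}
$$

with $g,f$ proper, closed and convex, and $b\in\mathbb R^m$. We split $x=(x^1,\dots,x^J)$ into blocks such that $g(x)=\sum_jg_j(x^j)$, and write $A=[A_1\cdots A_J]$ accordingly. The choice $J=1$ is always available. Linear costs, bounds and the $\ell_1$ penalty allow scalar blocks.

Our interest is in methods that use only the proximal maps of the $g_j$ and never solve a subproblem involving $A$. Their error is usually bounded by a multiple of $\|A\|\,\|x^\star-x_0\|/N$. We show that, up to logarithms, the numerator can be replaced by $\rho(x^\star-x_0)$, where

$$
\rho(x):=\inf\big\{\|x\|_S:\ S=\operatorname{blkdiag}(d_1I,\dots,d_JI)\succeq A^\top A\big\}. \tag{1.2}
$$

The weight $S$ in this infimum may depend on $x^\star$, of which the method knows nothing.

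## 2 Preliminaries and assumptions

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|x\|_S^2=x^\top Sx$. Absolute values, positive parts and the relation $\le$ are entrywise. A norm is *absolute* if $x$ and $|x|$ always have the same norm. For a sequence we write $\Delta z_k=z_k-z_{k-1}$.

The letter $C$ denotes absolute constants that may change from line to line, and $\widetilde{\mathcal O}$ hides polylogarithmic factors. After a translation, the starting point is $x_0=0$. We put

$$
n=m+q,\qquad \ell=1+\lceil\log_2n\rceil,\qquad r=2\ell+1,\qquad \Omega(a)=1+a^2\ln^9(n+a).
$$

The Lagrangian and its augmented version are

$$
\mathbb L(x,w,y)=\Phi(x,w)+\langle y,Ax+Bw-b\rangle,\qquad \mathbb L_\sigma=\mathbb L+\tfrac\sigma2\|Ax+Bw-b\|^2 .
$$

**Assumption 2.1.** The function $\mathbb L$ has a saddle point $(x^\star,w^\star,y^\star)$, and $A_j\ne0$ for all $j$.

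A block with $A_j=0$ decouples and can be removed. We write $\Phi^\star=\Phi(x^\star,w^\star)$. The analysis relies on four lemmas, the first of which describes $\rho$.

**Lemma 2.1.** *Let $A_{\mathcal I}$ consist of the blocks $A_j$ with $x^j\neq0$.*

*(i) We have $\|Ax\|\le\rho(x)\le\|A_{\mathcal I}\|\,\|x\|$.*

*(ii) For scalar blocks,*

$$\max_{|z|\le|x|}\|Az\|\le\rho(x)\le\sqrt{\pi/2}\,\max_{|z|\le|x|}\|Az\|.$$

*In particular, $\rho(x)\le\sqrt{\pi/2}\,\|A\|_{X\to2}\|x\|_X$ for every absolute norm $\|\cdot\|_X$. If $A\ge0$ and $x\ge0$, then $\rho(x)\le\sqrt{\pi/2}\,\|Ax\|$.*

*Proof.* With $t_j=1/d_j$, definition (1.2) reads

$$
\rho(x)^2=\inf_{t\in\mathcal T}\sum_j\frac{\|x^j\|^2}{t_j},\qquad \mathcal T=\Big\{t>0:\ \sum_jt_jA_jA_j^\top\preceq I\Big\}. \tag{2.1}
$$

Letting $t_j\downarrow0$ shows that blocks with $x^j=0$ can be deleted. Part (i) follows, as does the lower bound in (ii).

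For the upper bound, delete those blocks and let $Q=\operatorname{diag}(x)A^\top A\operatorname{diag}(x)$. Then $\rho(x)^2$ is the least trace of a diagonal matrix dominating $Q$. By semidefinite duality it equals $\max\{\operatorname{tr}QZ:Z\succeq0,\ Z_{jj}=1\}$. For $Q\succeq0$, the little Grothendieck inequality [17] bounds this maximum by $\frac\pi2\max\{\epsilon^\top Q\epsilon:\epsilon_j=\pm1\}$. ∎

**Lemma 2.2.** *Let $h$ be proper, closed and convex, and let $D(\tau)=\|\operatorname{prox}_{\tau h}(u)-u\|$. Then $D(\tau)$ is nondecreasing and $D(\tau)/\tau$ is nonincreasing.*

*Proof.* Monotonicity of $\partial h$ and the Cauchy–Schwarz inequality give

$$\big(D(\tau)-D(\tau')\big)\big(D(\tau)/\tau-D(\tau')/\tau'\big)\le0.$$

If $\tau<\tau'$, a violation of either claim makes this product positive. ∎

**Lemma 2.3.** *If $0\preceq E\preceq M/r$, then $\operatorname{tr}(M+E)^r\le\operatorname{tr}M^r+2r\operatorname{tr}(M^{r-1}E)$.*

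*Proof.* Restricting to the range of $M$, assume $M\succ0$. Let $M_\tau=M+\tau E$ and $F(\tau)=\operatorname{tr}M_\tau^r$. Then

$$F'=r\operatorname{tr}(M_\tau^{r-1}E),\qquad F''=r\sum_{i=0}^{r-2}\operatorname{tr}(M_\tau^iEM_\tau^{r-2-i}E).$$

For $\mu,\nu>0$, convexity in $i$ gives $\mu^i\nu^{r-2-i}+\mu^{r-2-i}\nu^i\le\mu^{r-1}/\nu+\nu^{r-1}/\mu$. In an eigenbasis of $M_\tau$, this bounds each trace in $F''$ by $\operatorname{tr}(M_\tau^{r-1}EM_\tau^{-1}E)$. Since $EM_\tau^{-1}E\preceq E/r$, we get $F''\le F'$. Hence $F(1)-F(0)\le(\mathrm e-1)F'(0)$. ∎

Matrix powers above the first do not preserve the semidefinite order. The next lemma shows that this costs only logarithmic factors.

**Lemma 2.4.** *If $0\preceq M_1\preceq\dots\preceq M_K$, there is a matrix $W$ such that $W\succeq M_i^{2\ell}$ for all $i$ and*

$$\operatorname{tr}W\le(1+\log_2K)^2\operatorname{tr}M_K^{2\ell}.$$

*Proof.* Put $M_0=0$ and $Z_i=M_i^\ell$. Let $i<k$, and let $v$ be a unit eigenvector of $M_i$ with eigenvalue $\mu$. Jensen's inequality gives $v^\top Z_kv\ge(v^\top M_kv)^\ell\ge\mu^\ell$. Summing over an eigenbasis with weights $\mu^\ell$ yields $\operatorname{tr}Z_iZ_k\ge\operatorname{tr}Z_i^2$. Therefore

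$$
\operatorname{tr}(Z_k-Z_i)^2\le\operatorname{tr}Z_k^2-\operatorname{tr}Z_i^2. \tag{2.2}
$$

Let $h=1+\lfloor\log_2K\rfloor$ and $W=h\sum(Z_k-Z_i)^2$, where the sum is over the dyadic intervals $(i,k]\subseteq(0,K]$ of lengths $1,2,\dots,2^{h-1}$. Every interval $(0,k]$ is a disjoint union of at most $h$ of them. The Cauchy–Schwarz inequality thus gives $\|Z_kv\|^2\le v^\top Wv$ for all $v$. By (2.2), the intervals of any one length contribute at most $h\operatorname{tr}Z_K^2$ to $\operatorname{tr}W$. ∎

## 3 Literature review

Take a block-diagonal $S\succeq A^\top A$ as in (1.2). Adding the proximal weight $\sigma(S-A^\top A)$ to the $x$-subproblem of ADMM reduces that subproblem to proximal maps of the $g_j$. The resulting ergodic bound has order

$$
\big(\sigma\|x^\star\|_S^2+c^2/\sigma\big)/N, \tag{3.1}
$$

where $c$ bounds the multiplier [5, 19, 20]. The usual choice is $S=\|A\|^2I$. In terms of $\|A\|\|x^\star\|$, the order $1/N$ is optimal for deterministic first-order methods [18].

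Soe and Vetrivel [22] avoid computing $\|A\|$ in the golden ratio proximal ADMM by using the quotients $\|A\Delta x_k\|/\|\Delta x_k\|$. Related scalar rules appear in [11, 23]. The rate constants in [22] nevertheless depend on $\|A\|$ through a lower bound on the steps, and the weight matrix is chosen by the user.

Diagonal weights can be computed from the matrix [8, 19], but no such choice suits all solutions. For $A=\mathbf 1^\top$, every admissible $S$ has an entry $S_{jj}\ge q$, whereas $\rho(e_j)=1$. Weights can also be learned during the iteration. This has been done with bounds involving the $\ell_\infty$ diameter of the domain [7], for the condition number of a smooth strongly convex problem [13], and by online scaling of splitting methods [25]. To our knowledge, none of these results gives (3.1) with the infimum over $S$.

More is known for nonnegative data. Randomized coordinate methods have accelerated, width-independent rates for least squares [6] and for packing and covering programs [2]. For the latter programs, the best parallel bound we know with nearly linear work has depth $\widetilde{\mathcal O}(\varepsilon^{-2})$ [16]. Area convexity [21] gives $\varepsilon^{-1}$, but with a factor equal to the width [4]. Jambulapati and Tian [10, Section 1.1] record as open whether accelerated solvers for these programs must be sequential and randomized. These observations lead to one question.

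> Can a linearized ADMM attain, for every matrix $A$, the rate given by the best diagonal weight for the solution it has yet to find?

We show that it can, up to logarithmic factors. The contributions are as follows.

- In Section 4, we prove convergence of the iterates and (3.1) with $\rho(x^\star)$ in place of $\|x^\star\|_S$. An iteration takes polylogarithmically many products with $A$ and $A^\top$. For smooth $f$ we obtain the accelerated rate.
- In Section 5, we give a deterministic counterpart for the maximum norm, with constant $\big\||A||x^\star|\big\|_\infty$.
- In Section 6, we treat two test problems of [22] and answer the question in [10] for packing and covering programs.

Several ingredients come from earlier work. Raising variables multiplicatively against a price is the mechanism of positive linear programming solvers [15, 24]. Sketched matrix prices and inequalities like Lemma 2.3 are used in positive semidefinite programming [1, 9]. The monotone gradients used in Section 5 are studied in [12]. Lemma 2.4 uses the Rademacher–Menshov dyadic argument. Lemma 4.1 combines the doubling trick of online learning with the idea of a pathwise square-function inequality [3].

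## 4 Main results

### 4.1 A blockwise step-size rule

Each block has a *radius* $s_j$, a *price* $\theta_j$, a centre $u^j$ and a counter $v_j$. Its step-size is $s_j/\theta_j$. Radii and prices never decrease, so the step-size can move in either direction. The procedure below needs initial scales $\alpha_j>0$ and a rule for *target prices* $\bar\theta_j$. Both are specified later.

---

**Procedure 1** Blockwise proximal step

**Initial state:** $s_j=1/(n^2\alpha_j)$, $\ \theta_j=\alpha_j/n$, $\ u^j=0$, $\ v_j=0$. The state is kept between calls.

**Promote**$(\mathcal I)$. If $\mathcal I\neq\emptyset$, compute $\bar\theta$ from the current state. Then, for each $j\in\mathcal I$, double $\theta_j$ if $\theta_j<\bar\theta_j$, and otherwise multiply $s_j$ by $1+1/r$.

**Step**$(h)$, for a proper closed convex $h=\sum_jh_j$.

(a) Compute $z^j=\operatorname{prox}_{(s_j/\theta_j)h_j}(u^j)$ for all $j$. While $\mathcal I=\{j:\|z^j-u^j\|>4s_j\}$ is nonempty, call Promote$(\mathcal I)$ and recompute $z^j$ for $j\in\mathcal I$.

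(b) For all $j$, set $\xi^j=\theta_j(z^j-u^j)/s_j$, add $\|z^j-u^j\|^2$ to $v_j$, and set $u^j=z^j$.

(c) Let $\mathcal I=\{j:v_j+\|z^j\|^2\ge s_j^2\}$. Call Promote$(\mathcal I)$, and reset $u^j=0$, $v_j=0$ for $j\in\mathcal I$. Return $(z,\xi)$.

---

The output satisfies $-\xi\in\partial h(z)$. For any state we write

$$
H=1+\sum_js_j\theta_j,\qquad\Lambda=\ln(n^3H).
$$

**Remark 4.1.** We have $\Lambda\ge3\ln2>2$ and $5\le r\le C\Lambda$. One call of Promote changes $H,\Lambda$ to $H^+\le2H$ and $\Lambda^+\le\frac43\Lambda$.

The product $s_j\theta_j$ starts at $n^{-3}$ and grows by a factor of at least $1+1/r$ per promotion. At any time, each block has therefore been promoted at most $2r\Lambda$ times. The sets $\mathcal I$ in one loop (a) are nested, so a call of Step invokes Promote at most $2r\Lambda+1$ times.

Suppose that $N$ calls of Step have returned $(z_k,\xi_k)$, $k=1,\dots,N$. The resets of block $j$ divide these calls into *epochs*. Every epoch is closed by a reset, except the last, which is open and may be empty.

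For a closed epoch $a$, let $s_{ja},\theta_{ja}$ be the values used in (b) during its last call. For the open epoch, let them be the current values. With $z_0=z_{N+1}=0$, define

$$
G=\sum_j\sum_as_{ja}\theta_{ja},\qquad V_j^2=\sum_{k=1}^{N+1}\|\Delta z_k^j\|^2 .
$$

Note that $H\le1+G$, and that each block has at most $3r\Lambda$ epochs.

**Lemma 4.1.** *For any target prices, $V_j^2\le84\sum_as_{ja}^2$, and for every $x$,*

$$
\sum_{k=1}^N\langle\xi_k,x-z_k\rangle\le15r\Lambda\sum_j\theta_j\|x^j\|-\frac{G-1}6. \tag{4.1}
$$

*Proof.* Fix a block and omit its index. At the start of every call, $v+\|u\|^2<s^2$.

Suppose first that the block is promoted in (a). Before its last promotion there, $\|z-u\|$ exceeded four times the radius. By Lemma 2.2, raising the radius does not decrease $\|z-u\|$, and doubling the price reduces it by at most one half. On leaving (a), we thus have $2s<\|z-u\|\le4s$. Since $\|u\|<s$,

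$$
\|z\|>s,\qquad\|\xi\|\le4\theta,\qquad\langle\xi,z\rangle\ge\frac\theta s\|z-u\|\big(\|z-u\|-s\big)\ge2s\theta. \tag{4.2}
$$

In particular, this call closes the epoch.

Over any initial part of an epoch with no promotion in (a), the values $s,\theta$ are constant. The first centre is $0$, so telescoping gives

$$
\sum\xi_k=\frac\theta s z,\qquad\sum\langle\xi_k,z_k\rangle=\frac\theta{2s}\big(v+\|z\|^2\big), \tag{4.3}
$$

where $z$ and $v$ are the latest output and counter.

It follows from (4.2) and (4.3) that every epoch has $\|\sum\xi_k\|\le5\theta_a$. Moreover, $\sum\langle\xi_k,z_k\rangle$ is nonnegative for the open epoch and at least $s_a\theta_a/2$ for a closed one.

The product $s_a\theta_a$ of the open epoch is at most twice that of the preceding epoch, or equals $n^{-3}$ if there is none. The closed epochs of all blocks therefore contribute at least $(G-1)/3$ to $G$. Summing over epochs and blocks proves (4.1).

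Finally, $\Delta z_k$ is the displacement of $z_k$ from its centre, minus $z_{k-1}$ if a reset has just occurred. Hence $V^2$ is at most twice the sum, over epochs, of the final value of $v+\|z\|^2$. That value is at most $(1+16+25)s_a^2$. ∎

It remains to choose target prices for which the first term in (4.1) is small.

**Lemma 4.2.** *Suppose that there are a finite function $\varrho\ge0$ and a number $C'$, possibly depending on the data, such that every state reached satisfies*

$$
\max_js_j\le C'\sqrt H,\qquad\sum_j\theta_j\|x^j\|\le C\Lambda^{5/2}\sqrt H\,\varrho(x)\quad\text{for all }x. \tag{4.4}
$$

*Then every call of Step terminates, and*

$$
\sum_{k=1}^N\langle\xi_k,x-z_k\rangle\le C\,\Omega(\varrho(x))-\frac G{12}\quad\text{for all }x. \tag{4.5}
$$

*Proof.* Suppose that a loop (a) is infinite. A block promoted there satisfies $D(\tau)>4s_j$ and $D(\tau)/\tau>4\theta_j$, where $\tau=s_j/\theta_j$ and $D$ is as in Lemma 2.2. That lemma gives $\min\{s_j,\theta_j\}<D(1)/4$.

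For each $j$, one of the monotone quantities $s_j,\theta_j$ therefore stays bounded. By (4.4), the other is $\mathcal O(\Lambda^{5/2}\sqrt H)$. Hence $H=\mathcal O(\Lambda^{5/2}\sqrt H)$, so $H$ is bounded. This contradicts Remark 4.1.

By (4.4), the first term on the right of (4.1) is at most $C_1\Lambda^{9/2}\sqrt H\varrho(x)$, with $C_1$ absolute. If this quantity is at most $H/12\le(1+G)/12$, then (4.5) follows.

Otherwise, $\sqrt H<12C_1\Lambda^{9/2}\varrho(x)$. Since $\Lambda^{9/2}\le C(n^3H)^{1/4}$, we get $H\le Cn^3\varrho(x)^4$ and thus $\Lambda\le C\ln(n+\varrho(x))$. The first term is then at most $12C_1^2\Lambda^9\varrho(x)^2\le C\Omega(\varrho(x))$. ∎

### 4.2 The algorithm and its convergence

We keep one more number $t_j$ per block, initially $s_j/\theta_j$. Whenever the radius grows from $s_j$ to $s_j^+$, we add $(s_j^+-s_j)/\theta_j$ to $t_j$. Let

$$M=\sum_jt_jA_jA_j^\top .$$

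This matrix is never formed. Applying it takes one product with $A^\top$ and one with $A$. The *spectral prices* are

$$
\bar\theta_j=\Lambda\sqrt H\,\nu_j,\qquad\nu_j=\sqrt{2/d}\;\|A_j^\top M^\ell\Xi\|_F, \tag{4.6}
$$

where $\Xi$ is a fresh $m\times d$ standard Gaussian matrix. The scales $\alpha_j$ are computed like $\nu_j$, with $I$ in place of $M^\ell$. Given $\delta\in(0,1)$, the $i$-th Gaussian matrix drawn has $d=\lceil16\ln(4Ji^2/\delta)\rceil$ columns.

---

**Algorithm 1** Proximal ADMM with spectral prices for (1.1)

**Input:** $\sigma>0$, $T\succeq0$, $\delta\in(0,1)$, $w_0$ and $y_0=y_{-1}$. Set $\lambda=2^{12}\sigma$ and initialize Procedure 1 with (4.6).

**For** $k=1,2,\dots$

**Step 1** (Primal step and step-sizes)
$$(x_k,\xi_k)=\operatorname{Step}\big(\lambda^{-1}[\,g+\langle A^\top(2y_{k-1}-y_{k-2}),\cdot\rangle\,]\big).$$

**Step 2** (Second block)
$$w_k\in\arg\min_w\ \mathbb L_\sigma(x_k,w,y_{k-1})+\tfrac12\|w-w_{k-1}\|_T^2.$$

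**Step 3** (Multiplier)
$$y_k=y_{k-1}+\sigma(Ax_k+Bw_k-b).$$

---

We assume that Step 2 has a solution, as it does when $T+B^\top B\succ0$. Unlike the method of [22], Algorithm 1 extrapolates the multiplier and contains an inner loop. The cost of that loop is counted in Theorem 4.2.

**Remark 4.2.** For a fixed matrix $Q$, the weighted chi-square bounds [14, Lemma 1] give

$$\tfrac12\|Q\|_F^2\le\|Q\Xi\|_F^2/d\le2\|Q\|_F^2$$

with probability at least $1-2\mathrm e^{-d/16}$. Condition on the past and take a union bound. With probability at least $1-\delta$, all estimates made in the run satisfy

$$
\|A_j\|_F\le\alpha_j\le2\|A_j\|_F,\qquad\|A_j^\top M^\ell\|_F\le\nu_j\le2\|A_j^\top M^\ell\|_F. \tag{4.7}
$$

The analysis below is pathwise on this event.

**Lemma 4.3.** *On the event (4.7), condition (4.4) holds with $\varrho=\rho$, and*

$$
\sum_{k=1}^{N+1}\|A\Delta z_k\|^2\le168\,G. \tag{4.8}
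$$

*Proof.* By induction, $t_j\ge s_j/\theta_j$. A promotion therefore increases $t_j$ by at most $t_j/r$, so one call of Promote changes $M$ by a matrix $0\preceq E\preceq M/r$.

A radius grows only if $\theta_j\ge\Lambda\sqrt H\nu_j$. Since $r-1=2\ell$, this implies

$$
\operatorname{tr}(M^{r-1}E)=\sum_j\frac{s_j^+-s_j}{\theta_j}\|A_j^\top M^\ell\|_F^2
\le\frac{H^+-H}{H\Lambda^2}\le4\int_H^{H^+}\frac{dh}{h\ln^2(n^3h)} .
$$

The last inequality uses Remark 4.1. The same integral over $[1,\infty)$ is at most $1/2$, and initially $\operatorname{tr}M\le J/n\le1$. Lemma 2.3 thus gives $\operatorname{tr}M^r\le1+4r\le2^r$ at all times. Separating the eigenvalues below and above $1/2$, we obtain

$$
M\preceq2I,\qquad\operatorname{tr}M^{2\ell}\le m4^{-\ell}+2\operatorname{tr}M^r\le9r. \tag{4.9}
$$

In particular, $s_j^2\le t_js_j\theta_j\le2H/\|A_j\|^2$, which is the first part of (4.4).

Also, $t/2\in\mathcal T$. Since $t_j$ never decreases, $t_j\ge s_{ja}/\theta_{ja}$ for every epoch. By Lemma 4.1,

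$$
\sum_{k=1}^{N+1}\|A\Delta z_k\|^2\le2\sum_j\frac{V_j^2}{t_j}\le168\sum_j\sum_as_{ja}\theta_{ja},
$$

which proves (4.8).

The values taken so far by $M$ form an increasing chain of length at most $1+2Jr\Lambda$. By Lemma 2.4 and (4.9), their $2\ell$-th powers have a common upper bound $W$ with $\operatorname{tr}W\le C\Lambda^3$. A price is doubled only when it is below its target, so

$$
\theta_j^2\le\alpha_j^2/n^2+16\Lambda^2H\operatorname{tr}(A_j^\top WA_j).
$$

For every $t'\in\mathcal T$, it follows that

$$
\sum_jt_j'\theta_j^2\le4m/n^2+16\Lambda^2H\operatorname{tr}W\le C\Lambda^5H .
$$

The Cauchy–Schwarz inequality now gives

$$\sum_j\theta_j\|x^j\|\le C\Lambda^{5/2}\sqrt H\Big(\sum_j\|x^j\|^2/t_j'\Big)^{1/2}.$$

Taking the infimum over $t'$ and using (2.1) completes the proof. ∎

The same matrix $W$ serves for every $t'\in\mathcal T$. This is why one run competes with all diagonal weights at once.

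**Lemma 4.4.** *On the event (4.7), for all $N$, all $(x,w)\in\operatorname{dom}\Phi$ and all $y$,*

$$
\sum_{k=1}^N\big[\mathbb L(x_k,w_k,y)-\mathbb L(x,w,y_k)\big]+\sigma G+\mathcal D_N
\le C\sigma\,\Omega(\rho(x))+\frac{\|w-w_0\|_T^2}2+\frac{\|y-y_0\|^2}{2\sigma}, \tag{4.10}
$$

*where*

$$
\mathcal D_N=\frac{\|w-w_N\|_T^2}2+\frac{\|y-y_N\|^2}{2\sigma}+\sum_{k=1}^N\Big(\frac{\|\Delta w_k\|_T^2}2+\frac{\|\Delta y_k\|^2}{4\sigma}\Big).
$$

*Proof.* The optimality conditions of the subproblems are

$$
-\lambda\xi_k-A^\top(2y_{k-1}-y_{k-2})\in\partial g(x_k),\qquad-B^\top y_k-T\Delta w_k\in\partial f(w_k). \tag{4.11}
$$

Adding the corresponding subgradient inequalities gives

$$
\begin{aligned}
\mathbb L(x_k,w_k,y)-\mathbb L(x,w,y_k)\le{}&\lambda\langle\xi_k,x-x_k\rangle+\langle T\Delta w_k,w-w_k\rangle\\
&+\langle y-y_k,Ax_k+Bw_k-b\rangle+\langle\Delta y_k-\Delta y_{k-1},A(x_k-x)\rangle .
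\end{aligned}\tag{4.12}
$$

Sum over $k$. By Step 3 and the three-point identity, the second and third terms on the right telescope. They also contribute $-\sum_k\big(\|\Delta w_k\|_T^2/2+\|\Delta y_k\|^2/(2\sigma)\big)$.

Since $\Delta y_0=0$, the last terms sum to

$$
\langle\Delta y_N,A(x_N-x)\rangle-\sum_{k=1}^{N-1}\langle\Delta y_k,A\Delta x_{k+1}\rangle. \tag{4.13}
$$

By Young's inequality, (4.8) and $\|Ax\|\le\rho(x)$, this is at most

$$\frac1{4\sigma}\sum_{k=1}^N\|\Delta y_k\|^2+2\sigma\rho(x)^2+336\,\sigma G.$$

By (4.5), the first terms sum to at most $C\sigma\Omega(\rho(x))-\lambda G/12$. As $\lambda/12\ge337\sigma$, we obtain (4.10). ∎

**Theorem 4.1.** *Let Assumption 2.1 hold and let $T\succ0$. With probability at least $1-\delta$, Algorithm 1 makes finitely many promotions, and $(x_k,w_k,y_k)$ converges to a saddle point of $\mathbb L$.*

*Proof.* Insert a saddle point in (4.10). Each summand on the left is nonnegative, so $G$ and $\mathcal D_N$ are bounded. By Remark 4.1, promotions and resets eventually stop.

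From then on, $\lambda\xi_k=S\Delta x_k$ for a fixed $S\succ0$, and $v_j+\|x_k^j\|^2<s_j^2$. All three sequences are therefore bounded and have square-summable increments. By (4.11), Step 3 and closedness of the subdifferentials, every cluster point is a saddle point.

Fix a cluster point $(x,w,y)$ and set

$$
a_k=\frac{\|x_k-x\|_S^2}2+\frac{\|w_k-w\|_T^2}2+\frac{\|y_k-y\|^2}{2\sigma}-\langle\Delta y_k,A(x_k-x)\rangle .
$$

For large $k$, (4.12) gives $a_k\le a_{k-1}-\langle\Delta y_{k-1},A\Delta x_k\rangle$. The last term is absolutely summable, so the bounded sequence $(a_k)$ converges. Along a subsequence its limit is zero. Since the inner product in $a_k$ tends to zero, the iterates converge to $(x,w,y)$. ∎

### 4.3 Sublinear rate of convergence

Let $\tilde x_N,\tilde w_N,\tilde y_N$ be the arithmetic means of the first $N$ iterates.

**Theorem 4.2.** *Let Assumption 2.1 hold, and let $c>0$ satisfy $c\ge2\|y^\star\|$. With $C$ as in (4.10), put*

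$$
K=C\sigma\,\Omega(\rho(x^\star))+\frac{\|w^\star-w_0\|_T^2}2+\frac{(c+\|y_0\|)^2}{2\sigma},\qquad\Lambda_\star=\ln\big(n^3(1+K/\sigma)\big).
$$

*With probability at least $1-\delta$, Algorithm 1 satisfies, for all $N\ge1$,*

$$
|\Phi(\tilde x_N,\tilde w_N)-\Phi^\star|\le\frac KN,\qquad\|A\tilde x_N+B\tilde w_N-b\|\le\frac{2K}{cN}.
$$

*On the same event, each iteration uses $\mathcal O(\Lambda_\star^2)$ proximal evaluations per block. The number of products with $A$ and $A^\top$ in the first $N$ iterations is*

$$\mathcal O\big(N+\min\{N,J\}\,\Lambda_\star^3(\Lambda_\star+\ln\delta^{-1})\big).$$

*Proof.* Write $\eta=\|A\tilde x_N+B\tilde w_N-b\|$. In (4.10), take $(x,w)=(x^\star,w^\star)$, use convexity, and maximize over $\|y\|\le c$. This gives

$$\Phi(\tilde x_N,\tilde w_N)-\Phi^\star+c\eta\le K/N.$$

The saddle point inequality gives $\Phi(\tilde x_N,\tilde w_N)-\Phi^\star\ge-c\eta/2$. Both error bounds follow.

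Taking $y=y^\star$ in (4.10) shows that $G\le K/\sigma$, and hence $\Lambda\le\Lambda_\star$. By Remark 4.1, target prices are computed $\mathcal O(\Lambda_\star^2)$ times per iteration and $\mathcal O(J\Lambda_\star^2)$ times altogether. Each computation takes $rd$ products, with $d=\mathcal O(\Lambda_\star+\ln\delta^{-1})$. ∎

**Remark 4.3.** Theorem 4.2 holds for every $\sigma>0$. As in (3.1), bounds on the solution serve only to balance its terms. If $R>0$ and $R\ge\rho(x^\star)$, divide the constraint by $R$ and take $y_0=0$, $T=0$ and $\sigma=cR/\ln^{9/2}n$. Then $\Lambda_\star=\mathcal O(\ln n)$, and in the original units

$$
|\Phi(\tilde x_N,\tilde w_N)-\Phi^\star|+c\,\|A\tilde x_N+B\tilde w_N-b\|\le\frac{C\,cR\ln^{9/2}n}N .
$$

Neither this bound nor the cost of an iteration involves $\|A\|$, even inside a logarithm.

### 4.4 An accelerated variant

Consider $P(x)=g(x)+f(Ax-b)$, where $\nabla f$ is $L$-Lipschitz and $P$ has a minimizer $x^\star$. This is (1.1) with $B=-I$.

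Set $x^{(-1)}=0$ and write $y^{(i)}=\nabla f(Ax^{(i)}-b)$. In stage $i=0,1,\dots$, run Algorithm 1 from a fresh state for $2^i$ iterations, with

$$\sigma=18L\,2^{-i},\qquad T=0,\qquad y_0=y^{(i-1)},$$

and failure probability $2^{-i-1}\delta$. Let $x^{(i)}$ be the resulting primal mean.

**Theorem 4.3.** *With probability at least $1-\delta$,*

$$P(x^{(i)})-P(x^\star)\le CL\,\Omega(\rho(x^\star))\,4^{-i}\quad\text{for all }i\ge0.$$

*Consequently, accuracy $\varepsilon$ can be reached with $\widetilde{\mathcal O}\big(1+\rho(x^\star)\sqrt{L/\varepsilon}\big)$ products and proximal evaluations per block, without knowledge of $\rho(x^\star)$.*

*Proof.* Let $\Omega_\star=C\Omega(\rho(x^\star))$, with $C$ from (4.10) enlarged so that $\Omega_\star\ge\rho(x^\star)^2$. Put $E_i=P(x^{(i)})-P(x^\star)$ for $i\ge0$, and $E_{-1}=L\rho(x^\star)^2/2$. With $y^\star=\nabla f(Ax^\star-b)$, we have

$$
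\|y^{(i)}-y^\star\|^2\le2LE_i\qquad(i\ge-1). \tag{4.14}
$$

For $i=-1$, this follows from $\|Ax^\star\|\le\rho(x^\star)$. For $i\ge0$, the inclusion $-A^\top y^\star\in\partial g(x^\star)$ shows that $E_i$ dominates the Bregman distance of $f$ between $Ax^{(i)}-b$ and $Ax^\star-b$. That distance is at least $\|y^{(i)}-y^\star\|^2/(2L)$.

Convexity of $f$ gives $\mathbb L(x^{(i)},w,y^{(i)})\ge P(x^{(i)})$ for every $w$. Apply (4.10) at the solution with $y=y^{(i)}$, and use (4.14). This yields

$$
E_i\le18L\Omega_\star4^{-i}+(E_i+E_{i-1})/9 .
$$

Hence $4^iE_i\le\frac{81}4L\Omega_\star+\frac12\,4^{i-1}E_{i-1}$, and induction gives $4^iE_i\le41L\Omega_\star$.

Using $y=y^\star$ in (4.10) then gives $G\le2\Omega_\star$ in every stage. The cost of an iteration is bounded as in Theorem 4.2, with $\Lambda_\star=\mathcal O(\ln(n+\rho(x^\star)))$.

For the last claim, put $a=\sqrt{\varepsilon/L}$ and replace $(A,b,f)$ by $(A/a,\,b/a,\,f(a\,\cdot))$. This leaves $P$ unchanged, turns $L$ into $\varepsilon$, and divides $\rho$ by $a$. ∎

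## 5 A deterministic step-size strategy for the maximum norm

We now bound the largest violation among the individual constraints. Throughout this section, $B=-I$, both $g$ and $f$ are sums of functions of one coordinate, and products with $|A|$ and $|A|^\top$ are available. The counterpart of $\rho$ is

$$
\rho_\infty(x)=\max_{|z|\le|x|}\|Az\|_\infty=\big\||A||x|\big\|_\infty .
$$

Let $Q\ge0$ have at most $n$ rows, at most $n$ columns, and no zero column. Procedure 1 with *$Q$-prices* uses scalar blocks, $\alpha_j=\max_iQ_{ij}$, and

$$
\bar\theta=r\Lambda\,Q^\top\omega,\qquad\omega_i=\phi^{2-r}(Qs)_i^{r-1},\qquad\phi=\|Qs\|_r. \tag{5.1}
$$

Here $Q^\top\omega$ is the gradient of $\phi^2/2$ with respect to $s$.

---

**Algorithm 2** Deterministic proximal ADMM with diagonal steps and penalties

**Input:** $y_0=y_{-1}=0$ and $\lambda=2^{16}$. Initialize two copies of Procedure 1: Step with $|A|$-prices, and Step$'$ with $\mathbf 1^\top$-prices.

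**For** $k=1,2,\dots$

**Step 1** (Primal step)
$$(x_k,\xi_k)=\operatorname{Step}\big(\lambda^{-1}[\,g+\langle A^\top(2y_{k-1}-y_{k-2}),\cdot\rangle\,]\big).$$

**Step 2** (Multiplier)
$$(y_k,\zeta_k)=\operatorname{Step}'\big(\lambda^{-1}[\,f^*+\langle b-Ax_k,\cdot\rangle\,]\big).$$

**Step 3** (Second block)
$$w_k=Ax_k-b-\lambda\zeta_k.$$

---

**Remark 5.1.** Here $f^*$ is the convex conjugate, whose proximal maps follow from those of $f$ by Moreau's identity. Steps 2 and 3 give $y_k\in\partial f(w_k)$. Together they form an augmented Lagrangian step with a separate penalty for each constraint. Primes mark quantities belonging to Step$'$.

**Lemma 5.1.** *With $Q$-prices, (4.4) holds for $\varrho(x)=\big\|Q|x|\big\|_\infty$. Moreover, the vector $V=(V_j)$ satisfies $\|QV\|_\infty^2\le2^{12}(1+G)$.*

*Proof.* We first show that every state satisfies

$$
r\phi^2\le15\,H/\Lambda. \tag{5.2}
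$$

Initially $Qs\le\mathbf 1/n$, and $n^{1/r}\le2$ gives $\phi\le2/n$. The function $H\mapsto H/\Lambda$ has derivative at least $1/(2\Lambda)$, so $H/\Lambda\ge1/(3\ln n)$. Since $r\le5n/2$ and $\ln n\le n/2$, (5.2) holds initially.

A call of Promote gives $s\le s^+\le(1+1/r)s$. Along this segment, each $\omega_i$ is at most $\mathrm e$ times its starting value. A radius grows only when $\theta_j\ge\bar\theta_j$. Using Remark 4.1, we obtain

$$
r\big((\phi^+)^2-\phi^2\big)\le2\mathrm e\,r\langle Q^\top\omega,s^+-s\rangle
\le2\mathrm e\,\frac{H^+-H}\Lambda\le\frac{16\mathrm e}3\Big(\frac{H^+}{\Lambda^+}-\frac H\Lambda\Big).
$$

This proves (5.2) by induction. As $\alpha_js_j\le\phi$, the first part of (4.4) follows. By Lemma 4.1, $V_j^2\le252\,r\Lambda s_j^2$, and so

$$\|QV\|_\infty^2\le252\,r\Lambda\phi^2\le3780\,H\le2^{12}(1+G).$$

Let $\bar\omega$ be the entrywise maximum of all values of $\omega$ so far. Group the past states into classes $a=0,1,\dots$, placing a state in class $a$ if the ratio of its $\phi$ to the current one lies in $\big((1+1/r)^{-a-1},(1+1/r)^{-a}\big]$.

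Since $Qs$ never decreases, every $\omega$ in a class is at most $\mathrm e$ times the last $\omega$ of that class. Hölder's inequality gives $\|\omega\|_1\le2\phi$ in every state. Summing over the classes yields $\|\bar\omega\|_1\le2\mathrm e(r+1)\phi$.

Finally, $\theta_j\le\alpha_j/n+2r\Lambda(Q^\top\bar\omega)_j$ and $\alpha_j|x^j|\le\varrho(x)$. By (5.2),

$$
\sum_j\theta_j|x^j|\le\big(1+2r\Lambda\|\bar\omega\|_1\big)\varrho(x)\le C\Lambda^2\sqrt H\,\varrho(x).\qquad∎
$$

**Theorem 5.1.** *Let Assumption 2.1 hold. For all $N$, all $(x,w)\in\operatorname{dom}\Phi$ and all $y$, Algorithm 2 satisfies*

$$
\sum_{k=1}^N\big[\mathbb L(x_k,w_k,y)-\mathbb L(x,w,y_k)\big]+G+G'\le C\big(\Omega(\rho_\infty(x))+\Omega(\|y\|_1)\big). \tag{5.3}
$$

*If $c>0$, $c\ge2\|y^\star\|_1$ and $K=C\big(\Omega(\rho_\infty(x^\star))+\Omega(c)\big)$, then*

$$
|\Phi(\tilde x_N,\tilde w_N)-\Phi^\star|\le\frac KN,\qquad\|A\tilde x_N-\tilde w_N-b\|_\infty\le\frac{2K}{cN}.
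$$

*Each iteration uses $\mathcal O(\ln^2(n+K))$ matrix–vector products and as many proximal evaluations per coordinate.*

*Proof.* By Remark 5.1, (4.11) and (4.12) hold with $T=0$. The third term on the right of (4.12) is now $\lambda\langle\zeta_k,y-y_k\rangle$. By Lemmas 4.2 and 5.1, the first and third terms sum to at most

$$C\big(\Omega(\rho_\infty(x))+\Omega(\|y\|_1)\big)-\lambda(G+G')/12.$$

For each entry of $A$, apply the Cauchy–Schwarz inequality in $k$. This bounds (4.13) by

$$
\begin{aligned}
\langle V',|A|(V+|x|)\rangle&\le\|V'\|_1\big(\big\||A|V\big\|_\infty+\rho_\infty(x)\big)\\
&\le2^{12}(2+G+G')+\rho_\infty(x)^2 .
\end{aligned}
$$

Since $\lambda/12\ge2^{12}+1$, (5.3) follows.

The error bounds follow as in Theorem 4.2, with the maximum taken over $\|y\|_1\le c$. Inserting a saddle point in (5.3) gives $G+G'\le K$, and Remark 4.1 then bounds the cost. ∎

## 6 Applications

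### 6.1 Sparse signal recovery via LASSO

Let $P(x)=\mu\|x\|_1+\frac12\|Ax-b\|^2$, and let a minimizer $x^\star$ have support $\mathcal I$. By Theorem 4.3 and Lemma 2.1, accuracy $\varepsilon$ is reached with high probability after

$$\widetilde{\mathcal O}\big(1+\|A_{\mathcal I}\|\,\|x^\star\|/\sqrt\varepsilon\big)$$

products. Up to logarithms, this is the bound for an accelerated gradient method that has been told the support. No incoherence or restricted eigenvalue condition is needed.

### 6.2 Unbalanced optimal transport

The transport model tested in [22] minimizes $\langle a,x\rangle+\frac L2\|Ax-b\|^2$ over $x\ge0$. Here $a\ge0$, and $A\ge0$ maps a plan to its marginals.

Optimality along the ray through $x^\star$ gives $\langle Ax^\star-b,Ax^\star\rangle\le0$, so $\|Ax^\star\|\le\|b\|$. Theorem 4.3 and Lemma 2.1(ii) therefore give $\widetilde{\mathcal O}(1+\|b\|\sqrt{L/\varepsilon})$ products.

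For comparison, take two uniform histograms on the same $k$ points with quadratic cost. Then $\|b\|^2=2/k$, whereas the classical constant is $\|A\|^2\|x^\star\|^2=2$.

### 6.3 Packing and covering linear programs

Let $A\ge0$ have no zero row or column, and let $0\ne\gamma\ge0$. Consider

$$
\mathrm{OPT}=\max\{\gamma^\top x:x\ge0,\ Ax\le\mathbf 1\}=\min\{\mathbf 1^\top y:y\ge0,\ A^\top y\ge\gamma\}. \tag{6.1}
$$

We count real arithmetic operations, including logarithms. We use one known fact [15, 24]: feasible solutions of both programs with values within a factor two of $\mathrm{OPT}$ can be found deterministically in depth $\operatorname{polylog}n$ and work $\operatorname{nnz}(A)\operatorname{polylog}n$.

**Corollary 6.1.** *For $\varepsilon\in(0,1)$, a deterministic algorithm finds feasible $\hat x,\hat y$ for (6.1) with*

$$\mathbf 1^\top\hat y-\gamma^\top\hat x\le\varepsilon\,\mathrm{OPT}$$

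*in depth $\varepsilon^{-1}\operatorname{polylog}n$ and work $\varepsilon^{-1}\operatorname{nnz}(A)\operatorname{polylog}n$.*

*Proof.* Use a factor-two solution to scale $\gamma$ so that $\frac12\le\mathrm{OPT}\le1$. Run Algorithm 2 with $b=\mathbf 1$, with $g(x)=-\gamma^\top x$ on $x\ge0$, and with $f$ the indicator of $w\le0$. All proximal maps are explicit, and $w_k\le0\le y_k$.

A saddle point has $\rho_\infty(x^\star)\le1$ and $\|y^\star\|_1\le1$. Each iteration therefore takes $\mathcal O(\ln^2n)$ matrix–vector products and vector operations.

Omit the index $N$ from the means, and put

$$
\eta=\|A\tilde x-\tilde w-\mathbf 1\|_\infty,\qquad\mu=\max\{\langle\gamma-A^\top\tilde y,x\rangle:x\ge0,\ Ax\le\mathbf 1\}.
$$

In (5.3), take $w=0$ and maximize over $\|y\|_1\le1$ and over $x\ge0$ with $Ax\le2\cdot\mathbf 1$. This gives

$$
(\mathbf 1^\top\tilde y+2\mu)-(\gamma^\top\tilde x-\eta)\le C\ln^9n/N. \tag{6.2}
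$$

The point $\hat x=\tilde x/(1+\eta)$ is feasible. Since $\gamma^\top\hat x\le1$, its value is at least $\gamma^\top\tilde x-\eta$.

Because $A\ge0$, replacing $\gamma-A^\top\tilde y$ by its positive part does not change $\mu$. By duality, $\mu$ is thus the value of the covering program with demands $(\gamma-A^\top\tilde y)_+$. Let $y'$ be a factor-two solution of that program.

Then $\hat y=\tilde y+y'$ is feasible for (6.1) and has value at most $\mathbf 1^\top\tilde y+2\mu$. By (6.2), $N=\mathcal O(\varepsilon^{-1}\ln^9n)$ iterations suffice. ∎

## 7 Conclusion

We have shown that $\|A\|$ can be removed from the convergence rate of linearized ADMM as well as from its step-size rule. Up to logarithms, the rate depends only on how $A$ acts on the solution and on its sign changes when the blocks are scalar. For nonnegative matrices and solutions, linearization then costs only logarithmic factors relative to the bound with $\|Ax^\star\|$.

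The following questions are left open.

- The constants and logarithmic powers are large, and we have not tested the methods numerically. A practical version would need much smaller constants.
- Theorem 5.1 applies to mixed packing and covering constraints, but $\rho_\infty(x^\star)$ then includes the amount by which a solution oversatisfies the covering rows. Our proof does not remove this dependence.
- It would be interesting to know whether the same bounds hold with golden ratio averaging in place of extrapolation, or without the inner loop.
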